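# Learned GMsFEM Without an Error Floor: Contrast-Independent Guarantees from the Subspace Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can predict the local eigenspaces of the Generalized Multiscale Finite Element Method (GMsFEM). The existing guarantee for Transolver-GMsFEM contains a term $C\sqrt{\mathcal L_{\max}}\,\|u\|_V$, where $\mathcal L_{\max}$ is the worst local subspace loss. This term does not decrease with the coarse mesh size $H$, and $C$ grows with the contrast. We remove it for linear diffusion with a coefficient resolved by the fine grid. We keep the network, the loss and the number of coarse unknowns, and change the coupling: the predictions enter local linear problems with $O(\log(1/H))$ layers of oversampling. Given a uniform local spectral gap, **every fixed loss $\mathcal L_{\max}<1$ yields an energy error $O(H)$**, independently of the contrast and with no smoothness assumption on the network output. For random media with dependence range $O(H)$, the same rate holds in mean square if, on each local domain, the **expected** loss and the probability of a small gap are below a small constant independent of $H$. We also show that the threshold $1$ is sharp for the new coupling, and that the original coupling admits no contrast-independent bound in terms of this loss.

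## 1 Introduction

Flow and heat conduction in heterogeneous media lead to PDEs whose coefficients vary over many orders of magnitude. GMsFEM (Efendiev et al. [2011, 2013]) treats such problems with a few eigenvectors on each coarse neighborhood. Since these eigenvectors are expensive, Liu et al. [2024] and Rudikov et al. [2025, 2026] train networks to predict their span.

The available error estimates treat the prediction as a perturbation. Theorem 6.1 of Rudikov et al. [2026], our starting point, adds $C\sqrt{\mathcal L_{\max}}\|u\|_V$ to the GMsFEM interpolation error, under three assumptions and with a contrast-dependent $C$. For learned harmonic extensions, Wang et al. [2026, Proposition 3.3] obtain an additive term with constant one, expressed through principal angles in the energy inner product. Liu et al. [2024] and Li et al. [2026] give perturbation estimates for learned spaces in two-grid solvers. With an additive bound, a more accurate solution requires a more accurate network.

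Fixed supports are a second obstruction. Ye [2026] shows that deterministic constructions with bounded support, bounded local dimension and a bounded range of coefficient information cannot converge uniformly over rough coefficients. Oversampling restores first-order convergence in the localized orthogonal decomposition (Målqvist and Peterseim [2014]) and in CEM-GMsFEM (Chung et al. [2018]). The latter analysis uses exact eigenvectors, a spectral gap on every cell, and a number of layers that grows with the contrast.

We show that, with a suitable coupling, the accuracy of the network need not improve as $H\to0$. Our contributions, for linear diffusion problems, are:

- **No error floor.** If $\mathcal L_{\max}<1$ and the local spectral gap is bounded below, the loss only multiplies the $O(H)$ error bound and the number of oversampling layers by $(1-\mathcal L_{\max})^{-1/2}$. Neither depends on the contrast (Theorem 5.1).
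- **Expected loss in place of worst-case loss.** Under finite-range dependence, the prediction may be entirely wrong, and the gap may fail, with a small fixed probability on each local domain. The method need not know where (Theorem 5.2).
- **A contrast-independent bound on the original supports.** If $\mathcal L_{\max}<1$, one local solve per predicted vector gives the perturbation bound of Rudikov et al. [2026] without its three assumptions, and with a constant controlled by the spectral gap and $1-\mathcal L_{\max}$ (Theorem 5.3).
- **Lower bounds.** With the unprocessed basis, a loss of order $1/\text{contrast}$ can cause a relative error of order one. For the new coupling, the factor $(1-\mathcal L_{\max})^{-1/2}$ is sharp (Section 6).

## 2 Problem Statement and Motivation

Let $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral domain and let $f\in L^2(\mathcal D)$. We study

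$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D,\tag{1}$$

and, with the same time-independent source,

$$\partial_tu-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D,\qquad u|_{t=0}=0.\tag{2}$$

The subspace loss is measured in a weighted $L^2$ norm. A small $L^2$ error inside a highly conducting inclusion can carry a large energy, so a well-trained prediction can be a poor trial function. Integrating against that prediction involves none of its derivatives. We therefore use the predictions to *measure* local functions, and obtain the trial functions by energy minimization.

## 3 Preliminaries

The coarse grid has nodes $x_i=Hi$, $i\in\mathbb Z^d$, and multilinear hat functions $\chi_i$. The local domains are $\omega_i=\mathcal D\cap(x_i+(-H,H)^d)$, and $N_c$ of them are nonempty. Almost every point of $\mathcal D$ lies in exactly $2^d$ local domains. Distances between indices are taken in the maximum norm.

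The fine grid is a shape-regular simplicial mesh of $\mathcal D$, each element of which lies in one coarse cube. Throughout, $\kappa>0$ is constant on each fine element. Let $V$ be the space of continuous piecewise linear functions vanishing on $\partial\mathcal D$, and set

$$a(v,w)=\int_{\mathcal D}\kappa\nabla v\cdot\nabla w,\qquad a_i(v,w)=\int_{\omega_i}\kappa\nabla v\cdot\nabla w,\qquad s_i(v,w)=\int_{\omega_i}\kappa vw .$$

The associated (semi)norms are $\|\cdot\|_V$, $\|\cdot\|_{a_i}$ and $\|\cdot\|_{s_i}$. As in Rudikov et al. [2026], the reference solution is the fine-grid solution $u\in V$, with $a(u,v)=(f,v)$ for all $v\in V$. We write $M_\xi v$ for the fine-grid nodal interpolant of the product $\xi v$.

## 4 Offline GMsFEM

### 4.1 Local Spectral Problem

Let $X_i$ be either $V|_{\omega_i}$ or the full fine-grid space on $\omega_i$, with $\dim X_i>L$. The problem $a_i(\phi,v)=\lambda s_i(\phi,v)$ on $X_i$ has eigenvalues $\lambda_1^{\omega_i}\le\lambda_2^{\omega_i}\le\dots$ and $s_i$-orthonormal eigenvectors $\phi_k^{\omega_i}$. Define

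$$W_i=\operatorname{span}\{\phi_k^{\omega_i}\}_{k=1}^L,\qquad \Lambda_0^*=H^2\min_i\lambda_{L+1}^{\omega_i}.$$

We call $\Lambda_0^*$ the spectral gap. No separation between $\lambda_L^{\omega_i}$ and $\lambda_{L+1}^{\omega_i}$ is needed.

A *prediction* is any $L$-dimensional space $\widetilde W_i\subset L^2(\omega_i)$, with an $s_i$-orthonormal basis $\{\widetilde\phi_k^{\omega_i}\}$. Let $P_i$ and $\widetilde P_i$ be the $s_i$-orthogonal projectors onto $W_i$ and $\widetilde W_i$. The loss of Rudikov et al. [2026, Definition E.4] is

$$\mathcal L^{(i)}=L-\sum_{k,l}s_i(\phi_k^{\omega_i},\widetilde\phi_l^{\omega_i})^2=\sum_{k=1}^L\|(I-\widetilde P_i)\phi_k^{\omega_i}\|_{s_i}^2=\sum_{k=1}^L\|(I-P_i)\widetilde\phi_k^{\omega_i}\|_{s_i}^2,\tag{3}$$

and $\mathcal L_{\max}=\max_i\mathcal L^{(i)}$.

### 4.2 Global Coupling

For the partition-of-unity coupling we take $X_i=V|_{\omega_i}$. Given spaces $Y_i\subset X_i$, let $u_Y$ be the Galerkin solution in $\sum_iM_{\chi_i}Y_i\subset V$. The choice $Y_i=\widetilde W_i$ gives the Transolver-GMsFEM solution $\widetilde u_{\rm ms}$. With $I_{\rm ms}u=\sum_iM_{\chi_i}P_iu$, the estimate of Rudikov et al. [2026] has the form

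$$\|u-\widetilde u_{\rm ms}\|_V\le\|u-I_{\rm ms}u\|_V+C\sqrt{C_{P,0}(1+\Lambda_0)\,\mathcal L_{\max}}\;\|u\|_V.\tag{4}$$

Their three assumptions are:

- (E.1) $1\in\widetilde W_i$;
- (E.2) $a_i\le\Lambda_0H^{-2}s_i$ on $W_i+\widetilde W_i$;
- (E.3) $H^2\lambda_2^{\omega_i}\ge1/C_{P,0}$.

For channelized media, $C_{P,0}$ grows with the contrast. They then quote a bound of order $H$ for the first term of (4). In view of Ye [2026], that bound cannot be expected to hold uniformly in $\kappa$, and we do not use it.

## 5 Proposed Method

### 5.1 Formulation

Fix $\sigma>0$, for example $\sigma=1$. For coarse data $b=(b_i)\in\prod_i\widetilde W_i$, define

$$J_i(v;b)=\|v\|_{a_i}^2+\sigma H^{-2}\|\widetilde P_iv-b_i\|_{s_i}^2,\qquad J=2^{-d}\sum_iJ_i .$$

This is the relaxed functional of Chung et al. [2018], with predictions in place of eigenvectors. Energy minimization subject to measurements also underlies the work of Owhadi [2017].

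**Blocks.** For an integer $\ell\ge1$ and $q\in\mathbb Z^d$, let

$$Q_q=3\ell H\,(q+[0,1]^d),\quad S_q=\{i:x_i\in Q_q\},\quad S_q^+=\{i:\operatorname{dist}(i,S_q)\le\ell\},\quad J^q=2^{-d}\sum_{i\in S_q^+}J_i .$$

The *color* of $Q_q$ is the class of $q$ modulo $2$, and we number the colors $1,\dots,2^d$. The sets $S_q^+$ of one color are pairwise disjoint.

**Sweep.** For $t=1,\dots,2^d$, treat the blocks of color $t$ in parallel:

1. Minimize $J^q(\cdot\,;b)$ over all $v\in V$ that take the nodal values assigned at earlier stages. If the minimizer is not unique, select the one whose nodal vector has the least Euclidean norm.
2. Assign the values of this minimizer to the fine nodes in $Q_q$.

Step 1 is a local linear least-squares problem, with natural boundary conditions at the free nodes on the edge of the oversampled block. After the last stage all nodes have values, and these define $E_\ell b\in V$. The map $E_\ell$ is linear. Fixing variables successively by local computations is an idea used in distributed sampling; see Feng and Yin [2018].

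**Coarse space.** Let $\widetilde u_\ell$ be the Galerkin solution of (1) in $\widetilde V_\ell=\operatorname{range}E_\ell$. This space does not depend on $f$. It is spanned by $LN_c$ functions, obtained by setting one $b_i$ equal to $\widetilde\phi_k^{\omega_i}$ and the others to zero.

These functions are local. The problem for $Q_q$ involves only nodes within distance $(\ell+1)H<3\ell H$ of $Q_q$, so it sees assigned values from adjacent blocks only. By induction, the values on a block $Q_q$ of color $t$ depend on $b_i$ only if $i\in S_{q'}^+$ for some $|q'-q|\le t-1$. Hence each spanning function is supported within $2^{d+2}\ell$ coarse layers of $x_i$.

### 5.2 Theoretical guarantees

The constants $c_0>0$ and $C_1\ge1$ below depend only on $d$ and the shape regularity of the fine grid.

**Theorem 5.1 (no error floor).** *Suppose that $\Lambda_0^*>0$ and $\mathcal L_{\max}<1$, and put*

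$$\gamma=(1-\mathcal L_{\max})\,\frac{\sigma\Lambda_0^*}{\sigma+\Lambda_0^*}.$$

*Then, for every $\ell\ge1$ and $f\in L^2(\mathcal D)$,*

$$\boxed{\;\|u-\widetilde u_\ell\|_V\le\frac{H}{\sqrt\gamma}\,\|\kappa^{-1/2}f\|_{L^2(\mathcal D)}+11\exp\Big(-c_0\,\ell\sqrt{\tfrac{\gamma}{1+\sigma}}\Big)\|u\|_V.\;}\tag{5}$$

For $\sigma=\Lambda_0^*$, the first coefficient equals $\sqrt2\,H/\sqrt{\Lambda_0^*(1-\mathcal L_{\max})}$. The second term is at most $11H\|u\|_V$ once $\ell\ge c_0^{-1}\sqrt{(1+\sigma)/\gamma}\,\log(1/H)$. Compared with exact eigenvectors, a loss of $1/2$ thus costs a factor $\sqrt2$ in the bound and in the number of layers. Assumptions (E.1)–(E.3) are not used. The proof is in Appendix A.

Training controls an expected loss, whereas $\mathcal L_{\max}$ and $\Lambda_0^*$ are determined by the worst of $N_c$ domains. The next result involves neither.

**Theorem 5.2 (expected loss).** *Let $\kappa$ and the predictions be random, with $\kappa\ge\kappa_0>0$ for a constant $\kappa_0$. Suppose there is an integer $r\ge1$ such that the pairs $(\kappa|_{\omega_i},\widetilde W_i)$, $i\in S$, are independent whenever the indices in $S$ are at mutual distance at least $r$. Suppose also that, for some $\Lambda>0$ and every local domain,*

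$$2\,\mathbb E\,\mathcal L^{(i)}+\mathbb P\big(H^2\lambda_{L+1}^{\omega_i}<\Lambda\big)\le p_0:=(8e^23^d)^{-4r^d}.\tag{6}$$

*Then, for every $\ell\ge1$ and every deterministic $f\in L^2(\mathcal D)$,*

$$\big(\mathbb E\|u-\widetilde u_\ell\|_V^2\big)^{1/2}\le C\kappa_0^{-1/2}\big(H+N_c^{1/2}e^{-c\ell}\big)\|f\|_{L^2(\mathcal D)}.$$

*Here $C$ and $c>0$ depend only on $d$, $\sigma$, $\Lambda$, $\operatorname{diam}\mathcal D$ and the shape regularity.*

The independence hypothesis holds when $\kappa$ has dependence range $O(H)$ and a fixed network reads $\kappa|_{\omega_i}$. No upper bound on $\kappa$ is assumed, and again $\ell=O(\log(1/H))$ gives the rate $H$. The proof is in Appendix B.

The third result keeps the supports $\omega_i$. Define

$$\widehat W_i=\{z\in X_i:\ a_i(z,y)=0\ \text{ for all }y\in X_i\text{ with }\widetilde P_iy=0\}.$$

When $\mathcal L^{(i)}<1$ and $\lambda_{L+1}^{\omega_i}>0$, a basis is obtained by minimizing $\|z\|_{a_i}$ subject to $\widetilde P_iz=\widetilde\phi_k^{\omega_i}$, for $k=1,\dots,L$. This is one step of inverse subspace iteration (see Parlett [1998]), written so that $a_i$ may be singular.

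**Theorem 5.3 (original supports).** *Let $X_i=V|_{\omega_i}$ and $\Lambda_0^*>0$.*

*(i) If $Y_i\subset X_i$ are $L$-dimensional and $\|y-P_iy\|_{a_i}\le\mu\|P_iy\|_{a_i}$ for all $i$ and $y\in Y_i$, then*

$$\|u-u_Y\|_V\le\|u-I_{\rm ms}u\|_V+2^d\Big(1+\frac{C_1}{\sqrt{\Lambda_0^*}}\Big)\mu\,\|u\|_V .$$

*(ii) If $\mathcal L_{\max}<1$, the spaces $Y_i=\widehat W_i$ satisfy this hypothesis with $\mu=\sqrt{\mathcal L_{\max}/(1-\mathcal L_{\max})}$.*

Part (i) is an energy-angle estimate in the spirit of Wang et al. [2026], and it applies to the unprocessed predictions as well. Part (ii) converts the weighted $L^2$ loss into an energy angle with no factor of the contrast. The proof is in Appendix C.

**Corollary 5.4 ($L^2$ and time-dependent errors).** *Under the hypotheses of Theorem 5.1, let $\kappa\ge\kappa_0>0$, let $C_{\mathcal D}$ be the Friedrichs constant of $\mathcal D$, and set*

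$$\varepsilon=\kappa_0^{-1/2}\Big(H\gamma^{-1/2}+11\,C_{\mathcal D}\,e^{-c_0\ell\sqrt{\gamma/(1+\sigma)}}\Big).$$

*For (1), $\|u-\widetilde u_\ell\|_{L^2}\le\varepsilon^2\|f\|_{L^2}$. For (2), the difference $w$ of the time-continuous Galerkin solutions in $V$ and in $\widetilde V_\ell$ satisfies*

$$\tfrac12\|w(T)\|_{L^2}^2+\int_0^T\|w\|_V^2\,dt\le T\varepsilon^2\|f\|_{L^2}^2\qquad(T>0).$$

## 6 Lower Bounds

Both examples use $\mathcal D=(0,1)^d$, $H=1/N$ with $N\ge8$, and the Kuhn triangulation of the uniform grid of size $h=H/15$. The constants $c,C>0$ depend only on $d$. The proofs are in Appendix D.

**Proposition 6.1 (unprocessed predictions).** *Let $L=3^d$, $\eta\ge1$ and $\eta^{-1}\le\epsilon\le\eta^{-1/2}$. There are a coefficient with values in $\{1,\eta\}$, a source with $u\neq0$, and predictions such that*

$$\Lambda_0^*\ge c,\qquad\mathcal L_{\max}\le C\epsilon^2,\qquad\|u-I_{\rm ms}u\|_V+H\|\kappa^{-1/2}f\|_{L^2}\le C\eta^{-1/2}\|u\|_V,$$

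*while $\|u-\widetilde u_{\rm ms}\|_V\ge c\,\epsilon\sqrt\eta\,\|u\|_V$. The predictions are exact on domains touching $\partial\mathcal D$, contain the constants on all other domains, and satisfy (E.2) with $\Lambda_0\le C$.*

The constant in (4) must therefore grow at least like the square root of the contrast. To obtain a contrast-independent bound from this loss, the method has to be changed.

**Proposition 6.2 (sharpness in the loss).** *Let $\kappa=f=1$, $L=1$, and let $X_i$ be the full fine-grid space, so that $\Lambda_0^*\ge\pi^2/4$. For each $\tau\in[1/2,1]$ there are predictions with $\mathcal L_{\max}=\tau$ such that, for all $\sigma>0$ and $\ell\ge N$,*

$$\|u-\widetilde u_\ell\|_V\ge c\min\{1,\;H/\sqrt{1-\tau}\,\}.$$

## 7 Conclusion

For linear diffusion with a uniform local spectral gap, any fixed subspace loss below one suffices for contrast-independent first-order convergence, provided the predictions are used as measurements. Under finite-range dependence, a small expected loss and a gap that holds with high probability suffice.

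The price is local linear solves and logarithmic oversampling. We make no claim about wall-clock time. The threshold $p_0$ in (6) comes from a crude path count and is far below practical training losses; its significance is that it depends on neither $H$ nor the contrast. Nonlinear equations, learned partitions of unity and learned online enrichment are not analyzed here.

## A Theoretical Guarantees and Proofs

### A.1 Setup

The quadratic parts of $J_i$, $J$ and $J^q$ are

$$B_i(v,w)=a_i(v,w)+\sigma H^{-2}s_i(\widetilde P_iv,\widetilde P_iw),\qquad B=2^{-d}\sum_iB_i,\qquad B^q=2^{-d}\sum_{i\in S_q^+}B_i .$$

Forms attached to an empty $\omega_i$ are zero. Since $\sum_ia_i=2^da$, we have $B(v,v)\ge\|v\|_V^2$.

**Definition A.1 (good indices and effective width).** Fix $0<\gamma\le\sigma$. An index $i\in\mathbb Z^d$ is *good* if

$$B_i(v,v)\ge\gamma H^{-2}\|v\|_{s_i}^2\qquad\text{for all }v\in V,\tag{7}$$

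and *bad* otherwise. In particular, $i$ is good if $\omega_i$ is empty.

Join $i$ and $j$ by an edge if $|i-j|=1$. The edge has length $1$ if both ends are good, and length $0$ otherwise. Let $\rho$ be the resulting path pseudometric, and set

$$m=\min\{\rho(i,j):|i-j|\ge\ell\}.$$

If all indices are good, then $m=\ell$.

**Lemma A.2 (coercivity from the loss).** *Suppose $\mathcal L^{(i)}\le\sin^2\theta$ with $0\le\theta<\pi/2$, and $H^2\lambda_{L+1}^{\omega_i}\ge\Lambda>0$. Let $N_i=\{y\in X_i:\widetilde P_iy=0\}$. Then:*

*(i) $X_i=W_i\oplus N_i$, and $\|P_iy\|_{s_i}\le\tan\theta\,\|(I-P_i)y\|_{s_i}$ for $y\in N_i$;*

*(ii) $B_i(v,v)\ge\cos^2\theta\,\frac{\sigma\Lambda}{\sigma+\Lambda}H^{-2}\|v\|_{s_i}^2$ for $v\in X_i$.*

*Proof.* We omit the index $i$. For $w\in W$, (3) and the Cauchy–Schwarz inequality give $\|(I-\widetilde P)w\|_s\le\sin\theta\|w\|_s$, so $\|\widetilde Pw\|_s\ge\cos\theta\|w\|_s$. Thus $\widetilde P:W\to\widetilde W$ is injective. It is bijective because the dimensions agree, and hence $X=W\oplus N$. For $y\in N$,

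$$\|Py\|_s^2=s\big((I-\widetilde P)Py,\,y\big)\le\sin\theta\,\|Py\|_s\|y\|_s .$$

Therefore $\|Py\|_s\le\sin\theta\|y\|_s$ and $\|(I-P)y\|_s\ge\cos\theta\|y\|_s$. This proves (i).

Write $v=w+y$ with $w\in W$ and $y\in N$. Then $\widetilde Pv=\widetilde Pw$ and $(I-P)v=(I-P)y$, so

$$\cos\theta\,\|v\|_s\le\|\widetilde Pv\|_s+\|(I-P)v\|_s\le\|\widetilde Pv\|_s+\frac{H}{\sqrt\Lambda}\|v\|_a\le H\Big(\frac1\sigma+\frac1\Lambda\Big)^{1/2}B_i(v,v)^{1/2}.$$

The middle step uses the eigenvector expansion, and the last is Cauchy–Schwarz. □

Part (ii) of the next lemma is a discrete form of the IMS localization formula (see Cycon et al. [1987]). It uses only that $\widetilde P_i$ is an orthogonal projector, which is why the predictions need no smoothness.

**Lemma A.3 (cutoffs).** *Let $\xi=\sum_j\xi_j\chi_j$ and $o_i=\max\{|\xi_j-\xi_{j'}|:|j-i|\le1,\ |j'-i|\le1\}$. For every fine-grid function $v$ on $\omega_i$:*

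*(i) $\|M_{\chi_i}v\|_{a_i}\le\|v\|_{a_i}+C_1H^{-1}\|v\|_{s_i}$;*

*(ii) $\big|B_i(M_\xi v,M_\xi v)-B_i(v,M_\xi^2v)\big|\le C_1(1+\sigma)H^{-2}o_i^2\,\|v\|_{s_i}^2$.*

*Proof.* Let $T\subset\overline{\omega_i}$ be a fine element of diameter $h_T$, and let $p,p'$ range over its vertices. Its stiffness matrix satisfies $|A_{pp'}|\le C\kappa_T|T|h_T^{-2}$. Moreover, $\int_T\kappa v^2$ is comparable to $\kappa_T|T|\sum_pv(p)^2$, with constants depending only on $d$.

For (i), fix a vertex $p_0$. The nodal values of $M_{\chi_i}v-\chi_i(p_0)v$ on $T$ are bounded by $Ch_TH^{-1}|v(p)|$. The energy of this function on $T$ is thus at most $CH^{-2}\int_T\kappa v^2$. Use $0\le\chi_i\le1$ and sum over $T$.

For (ii), by the symmetry of $A$, the contribution of $T$ to $a_i(M_\xi v,M_\xi v)-a_i(v,M_\xi^2v)$ is

$$-\tfrac12\sum_{p,p'}A_{pp'}\big(\xi(p)-\xi(p')\big)^2v(p)v(p').$$

Since $|\xi(p)-\xi(p')|\le\sqrt d\,o_ih_T/H$, its modulus is at most $CH^{-2}o_i^2\int_T\kappa v^2$.

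The penalty contributes $\sigma H^{-2}$ times

$$\|\widetilde P_iM_\xi v\|_{s_i}^2-s_i(\widetilde P_iv,\widetilde P_iM_\xi^2v).$$

Expanding shows that this expression is unchanged when a constant is added to $\xi$. We may therefore assume $|\xi|\le o_i$ on $\overline{\omega_i}$. Then $\|M_\xi v\|_{s_i}\le Co_i\|v\|_{s_i}$ and $\|M_\xi^2v\|_{s_i}\le Co_i^2\|v\|_{s_i}$, and the claim follows. □

### A.2 Local and global estimates

Put

$$\Gamma=\frac{C_1(1+\sigma)}{\gamma}\ge1,\qquad n=\lceil2e\sqrt\Gamma\rceil,\qquad k=\Big\lfloor\frac m{n+1}\Big\rfloor,\qquad c_0=\frac1{8\sqrt{C_1}} .$$

Note that $n+1\le8\sqrt\Gamma$. For a set $F$ of fine nodes, define

$$V_F=\{v\in V:v|_F=0\},\qquad V_{F,q}=\{v\in V_F:\ v|_{\omega_i}=0\text{ for all }i\notin S_q^+\}.$$

The following lemma adapts the iterated cutoff argument of Målqvist and Peterseim [2014]. Our cutoffs are constant on every bad domain.

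**Lemma A.4 (decay).** *Let $k\ge1$. Suppose $w\in V_F$ satisfies $B(w,y)=0$ for all $y\in V_{F,q}$. Then there is $y_q\in V_{F,q}$ with $y_q=w$ on $Q_q\cap\overline{\mathcal D}$ and*

$$B(y_q,y_q)\le e^{-2k}B^q(w,w).$$

*Proof.* Let $\delta_j=\rho(j,S_q)$ and

$$\Phi(\nu)=2^{-d}\sum_{i\in S_q^+,\ \delta_i\le\nu}B_i(w,w).$$

For an integer $\nu\ge0$ with $\nu+n+1\le m$, let $\xi^\nu$ have the coarse nodal values

$$\xi_j^\nu=\min\Big\{1,\ \max\Big\{0,\ \frac{\nu+n+1-\delta_j}{n}\Big\}\Big\}.$$

Neighboring values of $\delta$ differ by at most one. The function $\xi=\xi^\nu$ has the following properties.

- We have $o_i\le2/n$ for all $i$. If $i$ is bad, then $o_i=0$, since all edges at $i$ have length zero.
- We have $\xi=1$ on $\omega_i$ if $\delta_i\le\nu$, and all values $\xi_j$ with $|j-i|\le1$ vanish if $\delta_i\ge\nu+n+2$.
- These values also vanish if $i\notin S_q^+$. Indeed, in that case $\operatorname{dist}(j,S_q)\ge\ell$, and hence $\delta_j\ge m$.

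Thus $M_\xi w$ and $M_\xi^2w$ belong to $V_{F,q}$, and $B(w,M_\xi^2w)=0$. Sum Lemma A.3(ii) over $i$. Only good indices $i\in S_q^+$ with $\delta_i\le\nu+n+1$ contribute, and (7) applies to each of them. We obtain

$$\Phi(\nu)\le B(M_\xi w,M_\xi w)\le\frac{4\Gamma}{n^2}\,\Phi(\nu+n+1)\le e^{-2}\,\Phi(\nu+n+1).$$

Apply this for $\nu=0,\ n+1,\ \dots,\ (k-1)(n+1)$. The function $y_q=M_{\xi^0}w$ then satisfies

$$B(y_q,y_q)\le e^{-2k}\,\Phi\big(k(n+1)\big)\le e^{-2k}B^q(w,w).$$

It equals $w$ on $Q_q\cap\overline{\mathcal D}$, because $\delta=0$ on $S_q$. □

**Proposition A.5 (the sweep nearly minimizes $J$).** *Let $k\ge1$, and let $v_0$ minimize $J=J(\cdot\,;b)$ over $V$. Then*

$$\|E_\ell b-v_0\|_V\le4e^{-k}J(v_0)^{1/2}.$$

*Proof.* Let $v_t$ minimize $J$ over the functions in $V$ that take the values assigned in stages $1,\dots,t$. It is unique because $B$ is positive definite on $V$, and $v_{2^d}=E_\ell b$.

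Fix $t\ge1$ and let $F$ be the set of nodes assigned before stage $t$. For a block $Q_q$ of color $t$, let $z_q$ be the minimizer from Step 1, and put $w_q=z_q-v_{t-1}\in V_F$. Since $z_q$ minimizes $J^q$ on $v_{t-1}+V_F$,

$$B^q(w_q,w_q)=J^q(v_{t-1})-J^q(z_q)\le J^q(v_{t-1}).\tag{8}$$

In a direction $y\in V_{F,q}$, the functionals $J$ and $J^q$ have the same derivative. This derivative vanishes both at $v_{t-1}$ and at $z_q$. Subtracting gives $B(w_q,y)=0$. Let $y_q$ be the function that Lemma A.4 associates with $w_q$.

The sets $S_q^+$ of color $t$ are disjoint. Hence the $y_q$ are mutually $B$-orthogonal, and $y_q$ vanishes on every other block of color $t$. The function $v_{t-1}+\sum_qy_q$ therefore keeps the earlier values and equals $z_q$ on each $Q_q$ of color $t$, so it competes with $v_t$. By the minimality of $v_{t-1}$ on $v_{t-1}+V_F$ and by (8),

$$J(v_t)\le J(v_{t-1})+\sum_qB(y_q,y_q)\le J(v_{t-1})+e^{-2k}\sum_qJ^q(v_{t-1})\le(1+e^{-2k})J(v_{t-1}).$$

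There are at most eight stages, and $(1+x)^8-1\le16x$ for $0\le x\le e^{-2}$. Consequently,

$$\|E_\ell b-v_0\|_V^2\le B(E_\ell b-v_0,\,E_\ell b-v_0)=J(E_\ell b)-J(v_0)\le16e^{-2k}J(v_0).\qquad\square$$

**Proposition A.6 (global estimate).** *Let $\|f\|_*=\sup_{0\ne v\in V}(f,v)/B(v,v)^{1/2}$. For arbitrary predictions and any $0<\gamma\le\sigma$,*

$$\|u-\widetilde u_\ell\|_V\le\|f\|_*+11\exp\Big(-c_0\,m\sqrt{\tfrac\gamma{1+\sigma}}\Big)\|u\|_V .$$

*Proof.* The exponential equals $e^{-m/(8\sqrt\Gamma)}$. If $k=0$, then $m<8\sqrt\Gamma$, and the claim follows from $\|u-\widetilde u_\ell\|_V\le\|u\|_V$.

Let $k\ge1$ and choose $b_i=\widetilde P_iu$. All penalty terms then vanish at $u$, so

$$J(v_0)\le J(u)=\|u\|_V^2 .$$

The Euler–Lagrange equation for $v_0$ reads $B(u-v_0,y)=a(u,y)=(f,y)$ for all $y\in V$. Hence $\|u-v_0\|_V\le\|f\|_*$. Céa's lemma and Proposition A.5 give

$$\|u-\widetilde u_\ell\|_V\le\|u-E_\ell b\|_V\le\|f\|_*+4e^{-k}\|u\|_V .$$

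Finally, $k\ge m/(8\sqrt\Gamma)-1$ and $4e<11$. □

**Proof of Theorem 5.1.** By Lemma A.2(ii), every index is good for the stated $\gamma$, so $m=\ell$. Summing (7) gives $B(v,v)\ge\gamma H^{-2}\int_{\mathcal D}\kappa v^2$. Therefore $\|f\|_*\le H\gamma^{-1/2}\|\kappa^{-1/2}f\|_{L^2}$, and Proposition A.6 yields (5). □

**Proof of Corollary 5.4.** Since $\|u\|_V\le C_{\mathcal D}\kappa_0^{-1/2}\|f\|_{L^2}$, estimate (5) gives $\|u-\widetilde u_\ell\|_V\le\varepsilon\|f\|_{L^2}$ for every source. Let $z$ and $\widetilde z_\ell$ be the fine and coarse solutions with source $u-\widetilde u_\ell$. Then

$$\|u-\widetilde u_\ell\|_{L^2}^2=a(z-\widetilde z_\ell,\,u-\widetilde u_\ell)\le\varepsilon^2\|u-\widetilde u_\ell\|_{L^2}\|f\|_{L^2}.$$

For (2), denote the two solutions by $u(t)$ and $\widetilde u(t)$. In an $L^2$-orthonormal eigenbasis of $a$ on $V$, the coefficients of $\partial_tu$ are those of $f$ multiplied by $e^{-\lambda t}\in[0,1]$. Hence $\|f-\partial_tu\|_{L^2}\le\|f\|_{L^2}$, and likewise for $\widetilde u$.

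Let $\zeta(t)$ be $u(t)$ minus its $a$-orthogonal projection onto $\widetilde V_\ell$. The steady estimate with source $f-\partial_tu$ gives $\|\zeta\|_{L^2}\le\varepsilon^2\|f\|_{L^2}$. For $w=u-\widetilde u$ we have $w-\zeta\in\widetilde V_\ell$ and $a(\widetilde u,\zeta)=0$, so

$$(\partial_tw,w)+a(w,w)=(\partial_tw,\zeta)+a(w,\zeta)=(f-\partial_t\widetilde u,\zeta)\le\varepsilon^2\|f\|_{L^2}^2 .$$

Integrate over $(0,T)$. □

**Remark A.7 (a certificate without labels).** Condition (7) says that an explicit local matrix is positive semidefinite, and it does not involve $W_i$. Estimate (5) holds with any $\gamma\in(0,\sigma]$ that passes this test on all local domains. It can thus be verified on an out-of-distribution coefficient without computing eigenvectors.

## B Proof of Theorem 5.2

Take $\gamma=\frac12\sigma\Lambda/(\sigma+\Lambda)$. By Lemma A.2, a bad index has $\mathcal L^{(i)}>1/2$ or $H^2\lambda_{L+1}^{\omega_i}<\Lambda$. By Markov's inequality and (6), each index is bad with probability at most $p_0$. A finite set $S\subset\mathbb Z^d$ has at least $|S|/r^d$ points in some residue class modulo $r$. Independence therefore gives

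$$\mathbb P(\text{all indices in }S\text{ are bad})\le p^{|S|},\qquad p=(8e^23^d)^{-4}.\tag{9}$$

We estimate the two terms of Proposition A.6.

**Step 1: the effective width.** We use the path count familiar from first-passage percolation (see Kesten [1986]). If $m<\ell/2$, there is a self-avoiding path with exactly $\ell$ edges and length less than $\ell/2$. More than $\ell/2$ of its edges have a bad endpoint, so more than $\ell/4$ of its vertices are bad. In particular, it visits one of the $N_c$ indices with nonempty $\omega_i$.

There are at most $N_c(\ell+1)3^{d\ell}$ paths with $\ell$ edges visiting such an index, and each has at most $2^{\ell+1}$ subsets of vertices. By (9),

$$\mathbb P(m<\ell/2)\le N_c(\ell+1)3^{d\ell}2^{\ell+1}p^{\ell/4}\le N_c\big(8\cdot3^dp^{1/4}\big)^\ell=N_ce^{-2\ell}.$$

Also, $\|u\|_V\le C_{\mathcal D}\kappa_0^{-1/2}\|f\|_{L^2}$ almost surely, with $C_{\mathcal D}\le\operatorname{diam}\mathcal D$. The root mean square of the second term in Proposition A.6 is thus at most

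$$11\,C_{\mathcal D}\,\kappa_0^{-1/2}\Big(e^{-\ell/(16\sqrt\Gamma)}+N_c^{1/2}e^{-\ell}\Big)\|f\|_{L^2}.$$

**Step 2: the source term.** Extend $f$ and $v\in V$ by zero. Let $K_i=x_i+(0,H)^d$, so that $K_i\cap\mathcal D\subset\omega_i$, and let $\beta_i=B_i(v,v)^{1/2}$. Then

$$\|\nabla v\|_{L^2(K_i)}\le\kappa_0^{-1/2}\beta_i\ \text{ for all }i,\qquad\|v\|_{L^2(K_i)}\le H(\kappa_0\gamma)^{-1/2}\beta_i\ \text{ for good }i.$$

Let $\mathbf e_1$ be the first coordinate vector, and let $n_i\ge0$ be the least integer such that $i+n_i\mathbf e_1$ is good. It is finite because $\mathcal D$ is bounded. Integrating $\partial_1v$ from $x\in K_i$ to $x+n_iH\mathbf e_1$, and applying Cauchy–Schwarz within each cube crossed, we find

$$\begin{aligned}\|v\|_{L^2(K_i)}&\le\|v\|_{L^2(K_{i+n_i\mathbf e_1})}+H\sum_{\nu=0}^{n_i}\|\nabla v\|_{L^2(K_{i+\nu\mathbf e_1})}\\&\le H\kappa_0^{-1/2}(1+\gamma^{-1/2})\sum_{\nu\ge0}\mathbf 1_{\{n_i\ge\nu\}}\,\beta_{i+\nu\mathbf e_1}.\end{aligned}$$

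Multiply by $\|f\|_{L^2(K_i)}$ and sum over $i$. For each $\nu$, use Cauchy–Schwarz and $\sum_i\beta_i^2=2^dB(v,v)$. This gives

$$\|f\|_*\le2^{d/2}H\kappa_0^{-1/2}(1+\gamma^{-1/2})\sum_{\nu\ge0}\Big(\sum_i\mathbf 1_{\{n_i\ge\nu\}}\|f\|_{L^2(K_i)}^2\Big)^{1/2}.$$

By (9), $\mathbb P(n_i\ge\nu)\le p^\nu$. Since $f$ is deterministic and $\sum_\nu p^{\nu/2}\le2$, Minkowski's inequality yields

$$\big(\mathbb E\|f\|_*^2\big)^{1/2}\le2^{1+d/2}(1+\gamma^{-1/2})\,\kappa_0^{-1/2}H\|f\|_{L^2}.$$

Adding the two estimates proves the theorem. □

## C Proof of Theorem 5.3

The projector $P_i$ is orthogonal for both $s_i$ and $a_i$. For $g\in X_i$ with $P_ig=0$,

$$\|g\|_{s_i}\le H(\Lambda_0^*)^{-1/2}\|g\|_{a_i}.\tag{10}$$

**(i)** If $y\in Y_i$ and $P_iy=0$, the hypothesis gives $\|y\|_{a_i}=0$, and (10) gives $y=0$. So $P_i:Y_i\to W_i$ is bijective. Choose $y_i\in Y_i$ with $P_iy_i=P_iu$, and put $g_i=y_i-P_iu$. Then $P_ig_i=0$ and

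$$\|g_i\|_{a_i}\le\mu\|P_iu\|_{a_i}\le\mu\|u\|_{a_i}.$$

Finite overlap, Lemma A.3(i) and (10) imply

$$\Big\|\sum_iM_{\chi_i}y_i-I_{\rm ms}u\Big\|_V^2\le2^d\sum_i\|M_{\chi_i}g_i\|_{a_i}^2\le4^d\Big(1+\frac{C_1}{\sqrt{\Lambda_0^*}}\Big)^2\mu^2\|u\|_V^2 .$$

Céa's lemma and the triangle inequality finish the proof.

**(ii)** Let $\sin^2\theta=\mathcal L_{\max}$. On $N_i$ we have $a_i=B_i$, which is positive definite by Lemma A.2(ii). Hence $X_i=\widehat W_i\oplus N_i$, and $\dim\widehat W_i=L$ by Lemma A.2(i).

Let $z\in\widehat W_i$ and $g=z-P_iz$. Since $X_i=W_i\oplus N_i$, there is $y\in N_i$ with $(I-P_i)y=g$. By Lemma A.2(i),

$$\|P_iy\|_{a_i}\le\sqrt{\lambda_L^{\omega_i}}\,\|P_iy\|_{s_i}\le\tan\theta\,\sqrt{\lambda_{L+1}^{\omega_i}}\,\|g\|_{s_i}\le\tan\theta\,\|g\|_{a_i}.$$

The definition of $\widehat W_i$ gives $0=a_i(z,y)=\|g\|_{a_i}^2+a_i(P_iz,P_iy)$. It follows that $\|g\|_{a_i}\le\tan\theta\,\|P_iz\|_{a_i}$. □

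## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 6.1

All the assertions are invariant under dilation, so we take $H=1$ and $\mathcal D=(0,N)^d$. The norm equivalences below concern finitely many fixed finite-dimensional spaces. Their constants do not depend on $N$, $\eta$ or $\epsilon$.

**Coefficient.** Let $I_j=\overline{\mathcal D}\cap(x_j+[-7h,7h]^d)$. Set $\kappa=\eta$ on these inclusions and $\kappa=1$ elsewhere. Every fine node lies in exactly one inclusion. Let $z_j$ be the fine-grid function equal to $1$ at the nodes of $I_j$ and $0$ at all other nodes.

Write $|v|$ for the Euclidean norm of the nodal values on $\overline{\omega_i}$. Each such node is a vertex of an inclusion element in $\overline{\omega_i}$, so

$$c\eta|v|^2\le\|v\|_{s_i}^2\le C\eta|v|^2.\tag{11}$$

Suppose $v$ has mean zero on each of the at most $3^d$ boxes $I_j\cap\omega_i$. Poincaré's inequality on these boxes gives $\|v\|_{a_i}^2\ge c\eta|v|^2$. By the max–min principle, $\Lambda_0^*\ge c$.

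Now let $\overline{\omega_i}\subset\mathcal D$, $z\in\operatorname{span}\{z_j|_{\omega_i}\}$ and $g=z-P_iz$. Since $\nabla z$ vanishes on the inclusions,

$$c\eta|g|^2\le\|g\|_{a_i}^2=a_i(z,g)\le C|z||g|,\qquad\text{and so}\qquad|z-P_iz|\le C\eta^{-1}|z|.\tag{12}$$

**Solution.** Let $j_0=(4,\dots,4)$ and $u=z_{j_0}$. Then $\|u\|_V$ is a positive constant. The functional $a(u,\cdot)$ is a fixed combination of nodal values near $x_{j_0}$. Each nodal value is an integral against an affine function on one inclusion element. Thus $u$ solves (1) for a source $f$ that is supported in the inclusions and independent of $\eta$ and $N$. In particular, $\|\kappa^{-1/2}f\|_{L^2}\le C\eta^{-1/2}$.

In $u-I_{\rm ms}u=\sum_iM_{\chi_i}(u-P_iu)$, only the $3^d$ indices with $|i-j_0|\le1$ contribute. By (12), their terms have nodal values $O(\eta^{-1})$. Hence $\|u-I_{\rm ms}u\|_V\le C\eta^{-1/2}$.

**Predictions.** Let $K=x_{j_0}+[0,1]^d$ and $R=K\cap I_{j_0}$. The box $R$ has $6^d\ge2^d(3^d-1)$ interior fine nodes. Choose distinct ones $p_{ij}$, one for each vertex $x_i$ of $K$ and each $j$ with $|j-i|=1$. Let $\varphi_{ij}$ be the fine hat function at $p_{ij}$. For the vertices $x_i$ of $K$, set

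$$\widetilde W_i=\operatorname{span}\big(\{1\}\cup\{z_j+\epsilon\varphi_{ij}:|j-i|=1\}\big).$$

For all other $i$, set $\widetilde W_i=W_i$.

If $y=\alpha+\sum_j\beta_j(z_j+\epsilon\varphi_{ij})$, its values at the coarse nodes show that $|\alpha|+|\beta|\le C|y|$. So $\dim\widetilde W_i=L$. By (11) and (12), the $s_i$-distance from $y$ to $W_i$ is at most $C(\epsilon+\eta^{-1})\|y\|_{s_i}$. Then (3) gives $\mathcal L_{\max}\le C\epsilon^2$. Condition (E.2) follows from the elementwise inverse inequality, since $H/h=15$.

**Lower bound.** On $K$, any trial function has the form

$$v=v_\alpha+\sum_{i,j}\beta_{ij}M_{\chi_i}z_j+\epsilon\sum_{i,j}\beta_{ij}\chi_i(p_{ij})\varphi_{ij},$$

where $v_\alpha$ is the interpolant of a multilinear polynomial. Each $z_j$ is constant on $R$, so on $R$ the first two terms together interpolate a multilinear polynomial $\psi$.

Consider the interpolant of any multilinear $\psi$ plus a combination of the $\varphi_{ij}$, and suppose that this sum is constant on $R$. The $\varphi_{ij}$ vanish at the corners of $R$, so $\psi$ is constant, and then the combination is zero. Since $\chi_i(p_{ij})>0$, norm equivalence yields

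$$\epsilon|\beta|\le C\|\nabla v\|_{L^2(R)}.$$

Also $\|\nabla(v-v_\alpha)\|_{L^2(K)}\le C|\beta|$ and $\|\nabla v_\alpha\|_{L^2(K)}\le C\|\nabla v_\alpha\|_{L^2(R)}$. As $u$ is constant on $R$ and $\kappa=\eta$ there,

$$\|\nabla v\|_{L^2(K)}\le\frac C\epsilon\|\nabla v\|_{L^2(R)}\le\frac{C}{\epsilon\sqrt\eta}\|u-v\|_V .$$

Therefore

$$c\|u\|_V\le\|\nabla u\|_{L^2(K)}\le\Big(1+\frac C{\epsilon\sqrt\eta}\Big)\|u-v\|_V.$$

Since $\epsilon\sqrt\eta\le1$, taking $v=\widetilde u_{\rm ms}$ proves the claim. □

### D.2 Proof of Proposition 6.2

Here $W_i$ consists of the constants. Let $g$ be an $H$-periodic fine-grid function that vanishes on the boundary of each coarse cube and has mean $0$ and mean square $1$ on it. A normalized difference of two interior fine hat functions has these properties and satisfies $|\nabla g|\le C/H$. With $\sin^2\theta=\tau$ and $\theta\in[\pi/4,\pi/2]$, put

$$\widetilde W_i=\operatorname{span}\{\cos\theta+g\sin\theta\}.$$

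Then $\mathcal L^{(i)}=\tau$ for every $i$.

Let $U\in V$ interpolate $\prod_{\nu=1}^d\sin(\pi x_\nu)$, and write $\langle\cdot\rangle_K$ for the mean over a coarse cube $K$. Define

$$y=U-\sum_K\beta_K\,g\mathbf 1_K\in V,\qquad\beta_K=\cot\theta\,\langle U\rangle_K+\langle Ug\rangle_K .$$

Then $\langle y(\cos\theta+g\sin\theta)\rangle_K=0$ for every $K$, so $\widetilde P_iy=0$ for every $i$. Since $g$ has mean zero, $|\langle Ug\rangle_K|\le CH$. Consequently,

$$\|y\|_V\le C\big(1+H^{-1}\cot\theta\big),\qquad\int_{\mathcal D}y=\int_{\mathcal D}U\ge c .$$

For $\ell\ge N$, every block meeting $\overline{\mathcal D}$ has $J^q=J$. Hence $E_\ell b$ is the global minimizer of $J(\cdot\,;b)$, and its Euler–Lagrange equation gives $a(E_\ell b,y)=0$ for all $b$. Thus

$$c\le(1,y)=a(u-\widetilde u_\ell,\,y)\le C\big(1+H^{-1}\cot\theta\big)\|u-\widetilde u_\ell\|_V .$$

Since $\cot\theta\le\sqrt{2(1-\tau)}$, the result follows. □
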